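\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}

\title{Mixing over the Divergence:\\ A Short Proof of the Kaufmann--Koolen Deviation Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaufmann and Koolen proved a time-uniform deviation inequality for sums of Kullback--Leibler divergences over several adaptively sampled arms from a one-dimensional exponential family. We give a short proof that uses one explicit prior, placed on the \emph{value of the divergence} instead of on the natural parameter. In this coordinate the mixture martingale is bounded below by an elementary integral that is the same for every family, and the result follows from the inequalities of Jensen and Ville. The proof needs no peeling, no hierarchy of priors, no Cram\'er--Chernoff step and no tuning. It covers both the one-sided and the two-sided statement, with a threshold that is strictly smaller than the original at every confidence level.
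\end{abstract}

\section{Introduction}

A learner who samples $K$ distributions adaptively, and decides from the data when to stop, needs confidence regions that hold at all times and pool the evidence from all the distributions. When these \emph{arms} belong to a one-dimensional exponential family, such regions are provided by the main theorem of \citet[Theorem~7]{KK21}. Let $N_a(t)$ be the number of samples from arm $a$ after $t$ rounds, $\hat\mu_a(t)$ their average, $\mu_a$ the true mean and $d$ the Kullback--Leibler divergence of the family. The theorem says that for every sampling rule, every set of arms $\cS$ and every $x>0$,
\begin{equation}\label{eq:intro}
\bP\left(\exists t\in\N:\sum_{a\in\cS}\Big[N_a(t)d(\hat\mu_a(t),\mu_a)-3\ln(1+\ln N_a(t))\Big]^+\ge|\cS|\,\cC\Big(\frac{x}{|\cS|}\Big)\right)\le e^{-x},
\end{equation}
where $\cC(x)=x+3\ln x+O(1)$ is an explicit \emph{calibration function} that does not depend on the family. This inequality is a standard tool for setting the stopping threshold of generalized likelihood ratio tests, in particular in best arm identification.

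We prove \eqref{eq:intro} from the following observation. Suppose that $n$ samples have an average at divergence $D$ from the true mean. Then every alternative on the same side at divergence $u<D$ has likelihood ratio at least $e^{nu}$. If we index the alternatives by $u$ and mix them with a density $w$, the resulting martingale is therefore at least
\begin{equation}\label{eq:idea}
\int_0^D e^{nu}w(u)\dif u .
\end{equation}
The family no longer appears, and it remains to estimate one integral.

\subsection{Relation to Earlier Work}

Inequalities for a sum of divergences over arms were first obtained by \citet{MCP14}, with a bound depending on the time horizon, using peeling and stochastic ordering. \citet{KK21} removed the horizon by means of a two-level mixture, a construction that also appears in \citet{KKG18}. \citet{JDK23} use products of mixture martingales to treat families of higher dimension. We know of no proof of \eqref{eq:intro} with its constants other than the original one, with which we compare ours in Section~\ref{sec:discussion}.

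Several of our ingredients are classical. The method of mixtures goes back to \citet{Ville39} and \citet{Robbins70}, and the latter obtains iterated-logarithm boundaries from priors that are singular at zero. The singularity $1/(\eta\ln^2\eta)$, which we borrow, is used by \citet{Bal14} and \citet{KvE15}, and Kaufmann and Koolen remark that their own prior has this shape. Pathwise lower bounds on continuous mixtures of Robbins' type are given by \citet{OJ24} and \citet{AR25,AR26}, for bounded data and for the sub-Gaussian mixture. The bound $e^{nu}$ on a single likelihood ratio (Lemma~\ref{lem:level}) is applied to one value of $u$ per slice in peeling arguments, such as those of \citet{GC11} and \citet[Appendix~B.1]{KK21}. Its tangent-line geometry is developed by \citet{SRR21}, who extend work of \citet{Lorden73}. Multiplying one martingale per arm is taken from \citet{KK21}.

Our contribution is to use the bound $e^{nu}$ for all $u$ at once, as in \eqref{eq:idea}, under a fixed prior. The logarithm of the mixture then dominates a convex function of the deviation, so that Jensen's inequality is enough to combine the arms.

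\section{Bandit Models and Their Martingales}

This section fixes the notation, which follows \citet{KK21}, and recalls the standard facts that we use.

\subsection{Exponential Family Arms}

Consider densities $e^{\theta x-b(\theta)}$ with respect to a reference measure, where $\theta$ ranges over an interval $\Theta$ and $b$ is strictly convex and twice differentiable. The mean $\dot b(\theta)$ ranges over an interval $\cI$, and we write $\theta(\cdot)$ for the increasing inverse of $\dot b$. The distribution with mean $\mu$ has cumulant generating function $\phi_\mu(\eta)=b(\theta(\mu)+\eta)-b(\theta(\mu))$. The divergence from mean $m$ to mean $\mu$ is
\begin{equation}\label{eq:kl}
d(m,\mu)=\eta m-\phi_\mu(\eta),\qquad\text{where }\eta=\theta(m)-\theta(\mu)\text{ has the sign of }m-\mu .
\end{equation}
The function $d(\cdot,\mu)$ is continuous, vanishes at $\mu$ and is strictly monotone on each side of $\mu$. As usual, empirical means take values in the closure of $\cI$, to which $d(\cdot,\mu)$ is extended by taking limits. Its one-sided versions are $d^+(m,\mu)=d(m,\mu)\ind_{(m\le\mu)}$ and $d^-(m,\mu)=d(m,\mu)\ind_{(m\ge\mu)}$.

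The arms have means $\mu_1,\dots,\mu_K\in\cI$. In round $t$ the learner chooses an arm $A_t$, using the history $\cF_{t-1}$ and possibly independent randomization, and observes a fresh sample from it. We write $S_a(t)$ for the sum of the $N_a(t)$ samples from arm $a$, so that $\hat\mu_a(t)=S_a(t)/N_a(t)$.

\subsection{Mixtures and Products}\label{sec:mixtures}

A \emph{test martingale} is a non-negative martingale $M$ with $M(0)=1$. Ville's inequality \citep{Ville39} states that it satisfies $\bP(\exists t:M(t)\ge e^x)\le e^{-x}$ for all $x>0$.

For $\eta\in\Theta-\theta(\mu_a)$, define the likelihood ratio
\[
Z_a^\eta(t)=\exp\big(\eta S_a(t)-N_a(t)\phi_{\mu_a}(\eta)\big).
\]
A \emph{mixture martingale for arm $a$} is an average $M_a(t)$ of the $Z_a^\eta(t)$ under a fixed probability distribution on $\eta$. By the definition of $\phi_{\mu_a}$ and Tonelli's theorem, $\bE[M_a(t)\mid\cF_{t-1},A_t]=M_a(t-1)$. In a product $\prod_{a\in\cS}M_a(t)$ of such processes, only the factor $a=A_t$ can change in round $t$. Hence the product is a test martingale under every sampling rule.

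\section{The Deviation Inequality}

We state the result, discuss it, and then prove it in Section~\ref{sec:proofs}.

\subsection{Main Result}

Define the two-sided and one-sided deviations
\begin{align*}
Y_a(t)&=\big[N_a(t)d(\hat\mu_a(t),\mu_a)-3\ln(1+\ln N_a(t))\big]^+,\\
Y_a^\pm(t)&=\big[N_a(t)d^\pm(\hat\mu_a(t),\mu_a)-3\ln(1+\ln N_a(t))\big]^+,
\end{align*}
all taken to be $0$ while $N_a(t)=0$. For each arm, let $X_a$ be one of the three processes $Y_a$, $Y_a^+$, $Y_a^-$. Set $\kappa=1$ if all the chosen processes are one-sided, and $\kappa=2$ otherwise.

The function
\[
f(y)=\ln\frac{e^y}{2(2+y)^2},\qquad y\ge0,
\]
has derivative $y/(2+y)$. It is thus convex and strictly increasing, from $f(0)=-\ln 8$ to $f(\infty)=\infty$. Our calibration function is
\[
\cC_\kappa(x)=f^{-1}(x+\ln\kappa).
\]

\begin{theorem}\label{thm:main}
For every sampling rule, every non-empty set of arms $\cS$ and every $x>0$,
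\[
\bP\left(\exists t\in\N:\sum_{a\in\cS}X_a(t)\ge|\cS|\,\cC_\kappa\Big(\frac{x}{|\cS|}\Big)\right)\le e^{-x}.
\]
\end{theorem}

Theorem~7 of \citet{KK21} is the same statement with $\cC_\kappa$ replaced by
\[
\cC^{\mathrm{exp}}_\kappa(x)=2\,\tilde h\left(\frac{h^{-1}(1+x)+\ln(\kappa\zeta(2))}{2}\right).
\]
Here $\zeta(2)=\pi^2/6$, $h(v)=v-\ln v$ for $v\ge1$, and
\begin{equation}\label{eq:htilde}
\tilde h(v)=\begin{cases}
e^{1/h^{-1}(v)}\,h^{-1}(v)&\text{if }v\ge h\big(1/\ln\tfrac32\big),\\[2pt]
\tfrac32\big(v-\ln\ln\tfrac32\big)&\text{otherwise.}
\end{cases}
\end{equation}
Both parts of their theorem therefore follow from Theorem~\ref{thm:main} and the next comparison, which is a few lines of calculus given in Appendix~\ref{app:compare}.

\begin{proposition}\label{prop:compare}
For $\kappa\in\{1,2\}$ and all $x\ge0$, we have $\cC_\kappa(x)+\ln(1+x)<\cC_\kappa^{\mathrm{exp}}(x)$.
\end{proposition}

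\subsection{Discussion}\label{sec:discussion}

\paragraph{Comparison of the proofs.}
The original proof has five stages. It cuts the range of $N_a(t)$ into geometric slices of ratio $1+\xi$. For each target value of $X_a(t)$, it builds a discrete prior over the slices. It then mixes these priors over the target value, to dominate $e^{\lambda X_a(t)}$ up to a constant. It combines the arms by the Cram\'er--Chernoff method. Finally it minimizes the threshold jointly in $\xi$ and $\lambda$, so that the martingale it ends with depends on $x/|\cS|$.

In the proof below, a single estimate of \eqref{eq:idea} replaces the first three stages, Jensen's inequality replaces the fourth, and there is nothing to minimize. The martingale of each arm is the same for all $x$ and $\cS$. Proposition~\ref{prop:compare} is needed only to recover the original form of the threshold.

\paragraph{Comparison of the thresholds.}
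Since $f(y)=2h(1+y/2)-2-\ln8$, we have
\[
\cC_\kappa(x)=2h^{-1}\Big(1+\frac{x+\ln(8\kappa)}{2}\Big)-2=x+2\ln x+O(1)\qquad(x\to\infty),
\]
whereas $\cC_\kappa^{\mathrm{exp}}(x)=x+3\ln x+O(1)$. For example, $\cC_2(10)\approx17.3$ and $\cC_2^{\mathrm{exp}}(10)\approx21.4$. Any stopping rule or confidence region justified by \eqref{eq:intro} remains valid with the smaller function. Kaufmann and Koolen also give separate refinements for Gaussian arms, for Gamma arms and for a single arm, which we do not reprove.

\subsection{Proofs}\label{sec:proofs}

The theorem follows from a pathwise bound for one arm.

\begin{lemma}\label{lem:martingale}
For each arm $a$ there are mixture martingales $M_a^+$ and $M_a^-$ such that $\ln M_a^\pm(t)\ge f(Y_a^\pm(t))$ for all $t\in\N$.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Take $M_a=M_a^\pm$ if $X_a=Y_a^\pm$, and $M_a=(M_a^++M_a^-)/2$ if $X_a=Y_a=\max(Y_a^+,Y_a^-)$. In each case Lemma~\ref{lem:martingale} gives $\ln M_a(t)\ge f(X_a(t))-\ln\kappa$. By convexity of $f$,
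\[
\frac1{|\cS|}\ln\prod_{a\in\cS}M_a(t)\ \ge\ f\Big(\frac1{|\cS|}\sum_{a\in\cS}X_a(t)\Big)-\ln\kappa .
\]
Whenever $\sum_{a\in\cS}X_a(t)\ge|\cS|\,\cC_\kappa(x/|\cS|)$, the right-hand side is at least $x/|\cS|$, so the test martingale $\prod_{a\in\cS}M_a(t)$ is at least $e^x$. By Ville's inequality, the probability that this ever happens is at most $e^{-x}$.\qed

\paragraph{Proof of Lemma~\ref{lem:martingale}: mixing over the divergence.}
Fix an arm $a$ and a sign $\pm$. For $u>0$ there is at most one $m\in\cI$ with $d^\pm(m,\mu_a)=u$. Put $\eta(u)=\theta(m)-\theta(\mu_a)$ if there is one, and $\eta(u)=0$ otherwise. This function is monotone on an interval and zero elsewhere, hence measurable.

\begin{lemma}\label{lem:level}
If $N_a(t)\ge1$ and $0<u<d^\pm(\hat\mu_a(t),\mu_a)$, then $Z_a^{\eta(u)}(t)\ge e^{N_a(t)u}$.
\end{lemma}

\begin{proof}
By continuity, $d^\pm(m,\mu_a)=u$ for some $m$ strictly between $\mu_a$ and $\hat\mu_a(t)$. Both $\eta(u)$ and $\hat\mu_a(t)-m$ have the sign of $m-\mu_a$, so \eqref{eq:kl} gives
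\[
\eta(u)\hat\mu_a(t)-\phi_{\mu_a}(\eta(u))=u+\eta(u)\big(\hat\mu_a(t)-m\big)\ge u.\qedhere
\]
\end{proof}

Now define
\[
M_a^\pm(t)=\frac14+\int_0^\infty Z_a^{\eta(u)}(t)\,w(u)\dif u,
\qquad
w(u)=\begin{cases}
\dfrac1{4u(1-\ln u)^2}&\text{if }0<u\le1,\\[10pt]
\dfrac1{2u^2}&\text{if }u>1.
\end{cases}
\]
The two pieces of $w$ have masses $1/4$ and $1/2$, and the constant term is a mass $1/4$ on $Z_a^0=1$. So $M_a^\pm$ is a mixture martingale.

Fix $t$ and write $y=Y_a^\pm(t)$. If $y\le1$, then $e^{f(y)}\le e^{f(1)}=e/18<1/4\le M_a^\pm(t)$ and we are done. If $y=\infty$, then $M_a^\pm(t)=\infty$ by Lemma~\ref{lem:level}. Assume then that $1<y<\infty$, and set
\[
n=N_a(t)\ge1,\qquad \ell=1+\ln n,\qquad L=n\,d^\pm(\hat\mu_a(t),\mu_a)=y+3\ln\ell .
\]
From $\ell\ge1$ and $\ln\ell\le\ell/2$ we get $1<L\le(2+y)\ell$. Let $1/n\le u\le L/n$. If $u\le1$, then $n/w(u)=4nu(1-\ln u)^2\le4L\ell^2$. If $u>1$, then $n/w(u)=2nu^2\le2L^2$. In both cases
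\[
\frac{n}{w(u)}\le2(2+y)^2\ell^3 .
\]
We keep only this range of $u$ in the mixture and apply Lemma~\ref{lem:level}. Since $e^L=\ell^3e^y$,
\[
M_a^\pm(t)\ \ge\ \frac14+\int_{1/n}^{L/n}\frac{n\,e^{nu}}{2(2+y)^2\ell^3}\dif u
\ =\ \frac14+\frac{\ell^3e^y-e}{2(2+y)^2\ell^3}
\ \ge\ \frac14+e^{f(y)}-\frac e{18}\ \ge\ e^{f(y)} .
\]
This proves Lemma~\ref{lem:martingale}.\qed

\section{Conclusion}

Indexing the alternatives by their divergence from the true mean reduces the multi-arm deviation inequality, for all one-dimensional exponential families together, to a lower bound on one integral. The three parts of the prior have separate roles: the atom pays for the positive part in \eqref{eq:intro}, the singularity at zero handles large sample sizes, and the tail handles large deviations seen on few samples. We chose these parts to keep the calculation short, and do not claim that the resulting threshold is optimal.

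\appendix

\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

Let $A=h^{-1}(1+x)+\ln(\kappa\zeta(2))$ and $c=\cC_\kappa^{\mathrm{exp}}(x)=2\tilde h(A/2)>0$. Set $s=1/h^{-1}(A/2)$ in the first case of \eqref{eq:htilde}, and $s=\ln\frac32$ in the second. In both cases
\[
0<s\le\ln\tfrac32\qquad\text{and}\qquad A=ce^{-s}+2\ln s .
\]
On this range $e^{-s}+2s/3$ is decreasing in $s$, hence at most $1$. Applying $\ln v\le v-1$ to $v=s(2+c)/3$ gives
\[
A+2\ln(2+c)\ =\ ce^{-s}+2\ln v+\ln9\ \le\ c\Big(e^{-s}+\frac{2s}3\Big)+\frac{4s}3+\ln9-2\ <\ c+\frac34,
\]
because $\frac43\ln\frac32<0.55$ and $\ln9<2.2$. In other words, $f(c)>A-\ln2-\frac34$.

Next, $h^{-1}(1+x)=1+x+\ln h^{-1}(1+x)\ge1+x+\ln(1+x)$, and $\ln(\zeta(2)/2)=-0.195\ldots>-\frac14$. Substituting these bounds in the definition of $A$, we obtain
\[
f(c)\ >\ x+\ln\kappa+\ln(1+x)\ =\ f(\cC_\kappa(x))+\ln(1+x).
\]
Since $0\le f'\le1$, it follows that $c>\cC_\kappa(x)+\ln(1+x)$.\qed

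\end{document}
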